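# Minimax-Optimal Memory-Efficient Distributed Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Server-side unlearning asks a federated server to remove a user from a trained model using only what it observed in training. Lang, Helvits and Shlezinger showed that a compressed history, of size linear in the number of rounds $T$, keeps the mean-squared error (MSE) to the retrained model bounded. We determine the best possible MSE for $U$ heterogeneous users with strongly convex analytic losses and non-degenerate gradient noise, and attain it with storage logarithmic in $T$. As $T\to\infty$, the minimax MSE is of order $U^{-2p}$, where $p$ is the least integer for which the learning rates satisfy $\sum_t\eta_t^p<\infty$. For large enough $U$, it vanishes if and only if no such integer exists. For $\eta_t=a/(t+b)$ and a fixed number $M$ of parameters, it is $\Theta(U^{-4}+U^{-2}/\log T)$ once $T\gtrsim U^2$, and $O(UM\log(UMT))$ bits suffice. Training is left unchanged, and the users send no second-order information.

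**Index Terms.** Machine unlearning, federated learning, lossy compression, minimax rates.

## I. Introduction

A federated server may have to forget a user after training, because the user requests it or because its data turn out to be corrupted. By then the other users may be unreachable. The server must approximate the retrained model alone, from whatever it chose to store.

A common rule subtracts the past updates of the removed user [2]. Lang, Helvits and Shlezinger [1] combined this rule with lossy compression in a scheme called MEDU. Their main theorem bounds the MSE to the train-from-scratch model by a quantity that stays finite as $T\to\infty$, and they leave open whether server-side unlearning can converge. Their bound does not vanish with $T$ or $U$, and their storage is linear in $T$. They also assume that the gradient of every user tends to zero. For strongly convex losses this means that removing a user does not move the optimum.

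When users do disagree, leaving the model untouched gives MSE $O(U^{-2})$. The better guarantees known to us need information that the server lacks. DeltaGrad [3] and FedRecover [4] build quasi-Newton models from stored updates, but periodically request fresh gradients. A Newton step achieves MSE $O(U^{-4})$ using Hessians [5]–[7], and [8] keeps one correction vector per sample using Hessian-vector products. The higher-order infinitesimal jackknife [9] is more accurate still, given exact higher derivatives. Lower bounds in other access models appear in [10] for the error and in [11] for memorization.

Our starting point is that stochastic gradient descent (SGD) fluctuates around the optimum, so the training gradients carry information about derivatives. Least-squares slope estimation along such a trajectory goes back to Lai and Robbins [12]. Ni and Huo [13] used it for covariance estimation and gave a matching two-point lower bound. We extend both ideas to derivatives of every order and combine them with the Taylor viewpoint of [9]. The information about the $j$th derivative of the gradient grows as $\sum_t\eta_t^j$, and this determines how well a server can unlearn.

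The paper makes four contributions.

- **Regression-based compression:** We introduce *trajectory regression unlearning* (TRU), whose storage is logarithmic in $T$. It also stays bounded under the hypotheses of [1], three of which it does not need.
- **Matching error bounds:** We bound the MSE of TRU at finite $T$, and give a converse for servers with unlimited memory.
- **Asymptotic convergence:** We show that the optimal limiting MSE is $\Theta(U^{-2p})$, with dimension-free constants. This answers the convergence question of [1] for our class of losses, on which the subtraction rule diverges.
- **Storage optimality:** For the learning rate of [1], a matrix-free version of TRU has optimal error and, up to a logarithm, optimal storage.

Section II sets up the problem and Section III describes TRU. Section IV states the guarantees and Section V concludes. Longer proofs are in the Appendix.

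We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The map $\Pi_r$ projects onto the centered ball of radius $r$. The vector $\phi_d(w)$ lists the $N_d=\binom{M+d}{d}$ monomials $w^\alpha$ of degree $|\alpha|\le d$.

## II. System Model

### A. Distributed Learning

We use the training procedure of [1], with $U\ge2$ users and the origin placed at $w_0=0\in\mathbb R^M$. In round $t$, user $u$ sends $g_t^u=\nabla\mathcal L_u(w_t;\xi_t^u)$, and the server sets

$$w_{t+1}=w_t-\eta_t\bar g_t,\qquad \bar g_t=\frac1U\sum_u g_t^u. \tag{1}$$

The samples $\xi_t^u$ are independent. Each user draws from a fixed distribution, such as the uniform one on its dataset. A *task* is a choice of losses and distributions. Table I lists further notation.

**Table I: Notation.**

| Symbol | Meaning |
|---|---|
| $F_u$ | mean gradient $\mathbb E\nabla\mathcal L_u(\cdot\,;\xi_t^u)$ |
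| $F,\ F_{-u}$ | average mean gradient of all users, and of all but $u$ |
| $g_t^{-u}$ | average of $g_t^{u'}$ over $u'\ne u$ |
| $\theta,\ \theta_u$ | zeros of $F$ and $F_{-u}$ |
| $S_j(t,T)$ | $\sum_{l=t}^T\eta_l^j$ |

### B. Distributed Unlearning

*1) Unlearning Task:* After round $T$, user $u$ is to be removed. The target is the train-from-scratch model, defined by $w_0^\star=0$ and

$$w^\star_{t+1}=w^\star_t-\frac{\eta_t}{U-1}\sum_{u'\ne u}\nabla\mathcal L_{u'}(w_t^\star;\xi_t^{u'}). \tag{2}$$

*2) Server-Side Unlearning:* A server-side scheme outputs a possibly randomized function $\hat w$ of $u$ and of the gradients received in rounds $0,\dots,T$. Its error is

$$\mathrm{MSE}_T=\sup_{\text{tasks}}\ \max_u\ \mathbb E\|\hat w-w^\star_{T+1}\|^2,$$

over the class of tasks in Section IV-A. The minimax error $\mathcal E_T$ is the infimum of $\mathrm{MSE}_T$ over all schemes, with no memory limit.

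*3) Storage Requirements:* MEDU approximates the subtraction rule

$$w'_{T+1}=-\sum_{t=0}^T\eta_tg_t^{-u}. \tag{3}$$

If it records $\bar U$ users per round with a fixed quantizer, it stores $\Theta(\bar UMT)$ bits.

## III. Compressed Distributed Unlearning

### A. Framework

The server updates a finite bit string after each round, knowing neither $T$ nor $u$. Storage is the length of this string. The current model and the round index are held for training anyway, and are not counted. MEDU appends to its string, whereas TRU updates a fixed set of registers.

TRU is tuned by the class parameters $\mu,\Lambda,G$ of Section IV-A, through the radii

$$r=\frac{G}{\mu U},\qquad r'=\big(1+\sqrt{\Lambda/\mu}\big)r.$$

It also uses constants $\kappa\le1$, $C_0$, $\beta$ and $\lambda>1$, which are fixed in the proofs and do not depend on $U$, $T$ or the task.

### B. TRU

Fix a degree $k\ge1$. The scheme fits polynomials to the two parts of

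$$F_{-u}=F+\frac{F-F_u}{U-1}. \tag{4}$$

*1) Encoder:*

**E1 Round Selection.** Ignore the rounds before $t_0=\min\{t:\eta_t\le\kappa/U\}$.

**E2 Accumulation.** From round $t_0$ on, maintain $A$, $B$ and one $B_u$ per user:

$$A=\sum_t\phi_k(w_t)\phi_k(w_t)^\top,\quad B=\sum_t\phi_k(w_t)\bar g_t^\top,\quad B_u=\sum_t\phi_{k-1}(w_t)(\bar g_t-g_t^u)^\top.$$

**E3 Quantization.** After round $t$, saturate each register at $\pm C_0(t+1)$ and round it to the nearest multiple of $\delta_t=(N_kU(t+1))^{-2}$.

*2) Decoder:*

**D1 Gradient Recovery.** Let $A'$ be the principal block of $A$ for degrees below $k$. Form

$$\hat P(w)=B^\top(A+I/U)^{-1}\phi_k(w),\qquad \hat Q_u(w)=B_u^\top(A'+I/U)^{-1}\phi_{k-1}(w),$$

and set $\hat F=\hat P+\hat Q_u/(U-1)$. Use a pseudoinverse if a matrix is singular.

**D2 Model Correction.** Starting from $v=0$, repeat

$$v\leftarrow\Pi_r\big[v-\hat F(w_{T+1}+v)/\Lambda\big]$$

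$\lceil(\Lambda/\mu)\ln(T+1)\rceil$ times. Output $\hat w=w_{T+1}+v$.

*3) Matrix-Free Version:* For $k=1$, no matrix has to be stored. Split the rounds from $t_0$ on into consecutive epochs $W_1,W_2,\dots$, where $W_i$ is the shortest run with $\ell_i:=\sum_{t\in W_i}\eta_t\ge\lambda^i$.

For each user $u$, keep two vectors, starting from $v_1=m_1=0$. During $W_i$, put $y_t=\langle\bar g_t,v_i\rangle-\langle w_t,m_i\rangle$. Accumulate the sums of $w_t$, $y_t$, $y_tw_t$ and $\bar g_t-g_t^{-u}$, quantized as in E3. When the epoch ends, set

$$v_{i+1}=v_i-\frac{\beta U}{1+\ell_i}\Big(\sum y_tw_t-\frac{\sum y_t\sum w_t}{|W_i|}\Big),\qquad m_{i+1}=\frac{\sum(\bar g_t-g_t^{-u})}{|W_i|}. \tag{5}$$

Quantize these two vectors once, reset $v_{i+1}$ to zero if its norm exceeds $r'$, and clear the sums. The output is $w_{T+1}$ plus the most recent $v_i$ of the removed user.

## IV. Theoretical Evaluation

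### A. Assumptions

*1) Learning Task:*

- **A1.** Every sample loss is $C^2$, with $\mu I\preceq\nabla^2\mathcal L_u(w;\xi)\preceq\Lambda I$.
- **A2.** $\|\nabla\mathcal L_u(w;\xi)-\nabla\mathcal L_{u'}(w;\xi')\|\le G$ for all $w,u,u',\xi,\xi'$, and $\|\theta\|\le R$.
- **A3.** $\|\nabla^jF_u(w)\|\le j!\,\Lambda\rho^{j-1}$ for all $w$, $u$ and $j\ge1$.
- **A4.** $\frac1U\sum_u\mathrm{Cov}\big(\nabla\mathcal L_u(\theta;\xi_t^u)\big)\succeq\sigma^2I$.

All parameters are positive. We take $\Lambda>\mu$ and $\sigma^2\le G^2/(200M)$, which can be arranged by enlarging the class. Ridge-regularized logistic regression with bounded features satisfies A1–A3. Some condition like A4 is needed, since a noiseless run started at $\theta$ never moves and reveals no curvature.

*2) Learning Rate:*

- **A5.** $0<\eta_0\le1/\Lambda$, $\eta_t\to0$, and $(1-\mu\eta_t/2)\eta_t\le\eta_{t+1}\le\eta_t$.

This covers $a/(t+b)$ with $a\ge2/\mu$ and $b\ge a\Lambda$. For large $b$ it also covers $a/(t+b)^\gamma$ with $0<\gamma<1$, and $a/\ln(t+b)$. It implies $1/\eta_{t+1}\le1/\eta_t+\mu$, so $\eta_t\ge c/(t+1)$ and $\sum_t\eta_t=\infty$.

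We assume A1–A5 unless stated otherwise. Positive constants $c,C$ may depend on the class parameters, the schedule, the degree and $M$, but never on $U$, $T$ or the task. A constant is *dimension-free* if it also does not depend on $M$ or $\sigma$.

### B. Compression Analysis

**Proposition IV.1.** *With dimension-free constants,*

$$\boxed{\mathrm{Storage}_{\rm TRU}=O\big((UM^k+M^{2k})\log(UMT)\big),\qquad \mathrm{Storage}_{\text{matrix-free}}=O\big(UM\log(UMT)\big).}$$

*Proof.* The two versions use $N_k^2+MN_k+UMN_{k-1}$ and at most $6UM$ registers, respectively. By E3, each register needs at most $3\log_2(T+1)+2\log_2(N_kU)+O(1)$ bits. ∎

Doing nothing has MSE at most $r^2$, by Lemma A.1. Improving on this by a large constant factor already requires order $UM$ bits.

**Theorem IV.1.** *Let $\mu S_1(0,T)\ge1$. A scheme that stores $L$ bits and has $\mathrm{MSE}_T\le\Delta$ satisfies*

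$$L\ge\frac{(U-1)M}{2}\log_2\frac{r^2}{1100\,\Delta}. \tag{6}$$

*Conversely, once training ends, any scheme with $\mathrm{MSE}_T\le\Delta$ can be re-encoded into $U\lceil M\log_2(1+2r/\sqrt\Delta)\rceil$ bits with $\mathrm{MSE}_T\le4\Delta$.*

*Proof.* See Appendix B. ∎

### C. Convergence Bound

*1) Achievable Error:*

**Theorem IV.2.** *For $T\ge2t_0$, TRU of degree $k$ satisfies*

$$\mathrm{MSE}_T\le C\Bigg(\frac1{U^{2k+2}}+\sum_{j=1}^k\frac{1}{U^{2j}+U^{j+1}S_j(t_0,T)}+\frac{\eta_T}{U}\Bigg). \tag{7}$$

*If $\sum_t\eta_t^k=\infty$, then also*

$$\limsup_{T\to\infty}\mathrm{MSE}_T\le\Phi_k^2,\qquad \Phi_k=\frac{\Lambda r}{\mu}(\rho r)^{k-1}\Big(\rho r+\frac2{U-1}\Big). \tag{8}$$

*The matrix-free version satisfies both bounds with $k=1$.*

*Proof.* See Appendix C. ∎

*2) Converse:* Each term of the sum in (7) has a counterpart that no server can avoid.

**Theorem IV.3.** *For every integer $j\ge1$ there are dimension-free $c,C$ such that, for all $U$ and $T$,*

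$$\mathcal E_T\ge\frac{c}{U^{2j}+U^{j+1}S_j(0,T)}-\frac{C\eta_T}{U}. \tag{9}$$

*This remains true if every user samples uniformly from a finite dataset of unrestricted size.*

*Proof.* See Appendix D. ∎

*3) Asymptotic Regime:* The two theorems give our main conclusion. Let $p\in\{2,3,\dots,\infty\}$ be the least integer with $\sum_t\eta_t^p<\infty$, with $p=\infty$ if there is none.

**Corollary IV.1.** *If $p<\infty$, then with dimension-free constants,*

$$\boxed{c\,U^{-2p}\le\liminf_{T\to\infty}\mathcal E_T\le\limsup_{T\to\infty}\mathcal E_T\le C\,U^{-2p},}$$

*and TRU of degree $p-1$ attains the upper bound. If $p=\infty$ and $U>\rho G/\mu$, then $\mathcal E_T\to0$.*

*Proof.* For finite $p$, use (8) with $k=p-1$ and (9) with $j=p$. For $p=\infty$, (8) holds for every $k$, and $\Phi_k\to0$ because $\rho r<1$. ∎

Thus $\eta_t\propto(t+b)^{-\gamma}$ gives order $U^{-4}$ for $\frac12<\gamma\le1$, order $U^{-6}$ for $\frac13<\gamma\le\frac12$, and so on. At the optimal error, both bounds of Theorem IV.1 equal $(p-1)UM\log_2U+O(UM)$. This determines the storage needed after training, including its leading constant.

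For the schedule analyzed in [1], the finite-horizon rate is also tight.

**Corollary IV.2.** *Let $\eta_t=a/(t+b)$ with $a\ge2/\mu$ and $b\ge a\Lambda$. There is a constant $C_1$ such that, for $T\ge C_1U^2$,*

$$\mathcal E_T=\Theta\Big(\frac1{U^4}+\frac1{U^2\log T}\Big).$$

*Matrix-free TRU attains this rate with $O(UM\log(UMT))$ bits.*

*Proof.* Here $t_0\le CU$. For large $C_1$, both $S_1(t_0,T)$ and $S_1(0,T)$ are therefore of order $\log T$, while $S_2(0,T)\le C$. Apply (7) with $k=1$, and average (9) over $j=1,2$. The ratio of $\eta_T/U$ to $1/(U^2\log T)$ is at most $a\log T/\sqrt{C_1T}$, so that term is absorbed when $C_1$ is large. ∎

*4) Comparison with MEDU:* The theorem of [1] assumes no quantizer overload, a noise model for thresholding, decaying mean gradients, decaying correlations, and bounded second moments. TRU needs only the third and fifth of these to stay bounded.

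**Proposition IV.2.**

*(a) In place of A1–A5, suppose that at both $w_t$ and $w^\star_t$ each user's mean gradient has norm at most $\chi_t$, and its stochastic gradient has second moment at most $G_0^2$. Then either version of TRU, with any tuning, obeys Proposition IV.1 and*

$$\|\hat w-w^\star_{T+1}\|_2\le r'+2\sum_{t=0}^T\eta_t\chi_t+2G_0\sqrt{S_2(0,T)/(U-1)}.$$

*This is bounded in $T$ in the setting of [1], where $\eta_t=a/(t+b)$ and $\chi_t$ decays polynomially.*

*(b) Under A1–A5, if $F_u(\theta)\ne0$, then every $\hat w$ with the same mean as the subtraction rule (3) satisfies*

$$\mathbb E\|\hat w-w^\star_{T+1}\|^2\ge(1-o(1))\frac{\|F_u(\theta)\|^2}{(U-1)^2}S_1(0,T)^2\longrightarrow\infty.$$

*Proof.* See Appendix E. ∎

### D. Discussion

Part (a) holds for the untouched model as well, so boundedness alone does not show that a user was removed. The relevant benchmark is $U^{-2}$. Corollary IV.1 shows that training gradients alone reach the order $U^{-4}$ of a Newton step with an exact Hessian, and go beyond it when $\sum_t\eta_t^2=\infty$.

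The sharp rates require A1–A4, which [1] does not assume and which deep networks do not satisfy. The limiting constants are dimension-free, but those in (7) depend on $M$. They and the tuning constants rest partly on a compactness argument and are not explicit. For $p\ge3$, we do not know whether $UM$ times a logarithm suffices for storage during training. The removed user may hold corrupted data, but must follow the protocol. As in [1], the guarantee is a distance to retraining and is not a privacy certificate.

## V. Conclusions

For the class considered, the learning rate determines how well a server can unlearn on its own. The optimal limiting MSE is of order $U^{-2p}$, and quantized polynomial regression along the training trajectory attains it with storage logarithmic in the number of rounds.

## Appendix

Write $x_t=w_t-\theta$, $s_t=\sqrt{\eta_t/U}$, $H=\nabla F(\theta)$ and $n_t=\bar g_t-F(w_t)$. Note that $s_t\le1/U$ for $t\ge t_0$. We repeatedly use three facts.

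- By A1, a gradient step of size $\eta\le1/\Lambda$ on any average of sample losses is a $(1-\mu\eta)$-contraction.
- By A2, $\bar g_t-g_t^{-u}=(g_t^u-g_t^{-u})/U=(g_t^u-\bar g_t)/(U-1)$ has norm at most $G/U$.
- By A3, the degree-$d$ Taylor remainder of $F$ at displacement $x$ is at most $\Lambda\rho^d\|x\|^{d+1}$. For $F-F_u$ it is at most twice this.

### A. Auxiliary Results

We cite two inequalities. First, for random vectors with $\mathbb E[Y|X]=0$ and $q\ge2$, [14, Prop. 4.3] gives

$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2. \tag{10}$$

In particular, $\|n_t\|_q^2\le(q-1)G^2/U$, also conditionally on the past. Second, let $Z$ be a square-integrable function of independent variables, and let $Z^{(i)}$ be its value when the $i$th is resampled. The Efron–Stein inequality [15, Thm. 3.1] states that $\mathrm{Var}\,Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$.

For $\tau<t$, let $K_{\tau t}=\eta_\tau\prod_{\tau<l<t}(1-\mu\eta_l)$. Then

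$$\sum_{\tau<t}K_{\tau t}=\frac{1-\prod_{l<t}(1-\mu\eta_l)}{\mu},\qquad \sum_{t>\tau}K_{\tau t}\le\frac4\mu. \tag{11}$$

The first sum telescopes. For the second, A5 and $1-\mu\eta_t\le(1-\mu\eta_t/2)^2$ give $K_{\tau,t+1}/\eta_{t+1}\le K_{\tau t}/\eta_t-\mu K_{\tau t}/2$. Sum this over $t$ and use $\eta_\tau/\eta_{\tau+1}\le2$.

The next three lemmas are proved in Appendix F.

**Lemma A.1 (Trajectories).** *Almost surely, $\|x_t\|\le\max(R,G/\mu)$ and $\|w_t^\star-w_t\|\le r$. Also $\|F_{-u}(\theta)\|\le G/U$ and $\|\theta_u-\theta\|\le r$. If $\eta_t\le1/U$ or $\theta=0$, then for each $q\ge2$, with dimension-free constants,*

$$\|x_t\|_q\le C_qs_t,\qquad \|w_t^\star-\theta_u\|_2\le Cs_t.$$

The iterates are thus bounded, and so are the gradients, since $\|g_t^u\|\le\Lambda\|x_t\|+G$. We fix a dimension-free $C_0$ for which no register ever saturates.

For a finite set $W$ of rounds $t\ge t_0$, define

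$$J_j=U\sum_{t\in W}s_t^{2j},\quad D_j=\frac{1+J_j}{U},\quad D=\mathrm{diag}(D_{|\alpha|})_{|\alpha|\le k},\quad V=\sum_{t\in W}\phi_k(x_t)\phi_k(x_t)^\top.$$

**Lemma A.2 (Excitation).** *For a small enough constant $\kappa$ and every such $W$, there is an event $\mathcal G$ on which $cD\preceq V+I/U\preceq CD$, and*

$$\Pr(\mathcal G^c)\le C\sum_{j=1}^k\frac{U^{2-2j}}{1+J_j}.$$

**Lemma A.3 (Regression Error).** *Let $W=\{t_0,\dots,T\}$. Write $\hat P$ minus the degree-$k$ Taylor polynomial of $F$ at $\theta$ as $\sum_\alpha e_\alpha(w-\theta)^\alpha$. Define $e'_\alpha$ likewise from $\hat Q_u$ and the degree-$(k-1)$ Taylor polynomial of $F-F_u$. Then*

$$\|e_\alpha1_{\mathcal G}\|_4^2\le C\frac{1+J_{k+1}}{1+J_{|\alpha|}},\qquad \|e'_\alpha1_{\mathcal G}\|_4^2\le C\frac{U+J_k}{1+J_{|\alpha|}}.$$

### B. Proof of Theorem IV.1

We use the Shannon lower bound argument [16]. Let $z_0=z_U=0$, and let $z_1,\dots,z_{U-1}$ be independent and uniform on the centered cube of side $G/(4\sqrt M)$. With $\xi$ uniform on $[-1,1]^M$, take

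$$\nabla\mathcal L_u(w;\xi)=\mu w+z_{u-1}-z_u+\frac{G}{8\sqrt M}\,\xi.$$

Any two such gradients at the same point differ by at most $3G/4$. The noise covariance is $G^2I/(192M)$, and $\theta=0$. Hence every realization of $z$ gives an admissible task.

Let $\Xi$ collect the samples and the server's randomness. The $z_u$ cancel in $\bar g_t$, so $\Xi$ determines the training trajectory. Let $Y_u$ be $w^\star_{T+1}-w_{T+1}$ when $u$ is removed. Subtracting (1) from (2) gives

$$Y_u=\frac{K}{U-1}(z_{u-1}-z_u)+(\text{a function of }\Xi),\qquad K=\sum_{\tau\le T}K_{\tau,T+1}\ge\frac1{2\mu},$$

where the inequality follows from (11) and $\mu S_1(0,T)\ge1$.

The map $(z_u)_{u<U}\mapsto(z_{u-1}-z_u)_{u<U}$ preserves volume. So, given $\Xi$, the vector $Y=(Y_1,\dots,Y_{U-1})$ has differential entropy at least $(U-1)M\log_2\frac{r}{8\sqrt M}$. Given the stored string as well, each $Y_u$ can be estimated with MSE at most $\Delta$. The Gaussian maximum-entropy bound then caps the entropy at $\frac{(U-1)M}{2}\log_2\frac{2\pi e\Delta}{M}$. The decrease is at most $L$, and $128\pi e<1100$, which proves (6).

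For the second claim, project each correction $\hat w-w_{T+1}$ onto the ball of radius $r$. By Lemma A.1 this does not increase the error. Then store its nearest point in a $\sqrt\Delta$-net of that ball with at most $(1+2r/\sqrt\Delta)^M$ points. ∎

### C. Proof of Theorem IV.2

Both versions output $w_{T+1}+v$. By Lemma A.1,

$$\|\hat w-w_{T+1}^\star\|_2\le\|v-(\theta_u-\theta)\|_2+Cs_T. \tag{12}$$

*1) Degree $k$.* Let $Z=\sup_{\|v\|\le r}\|\hat F(w_{T+1}+v)-F_{-u}(\theta+v)\|$. The point $\theta_u-\theta$ lies in the ball. So each step of D2 multiplies the distance to it by at most $1-\mu/\Lambda$ and adds at most $Z/\Lambda$. Therefore

$$\|v-(\theta_u-\theta)\|\le\min\Big\{2r,\ \frac r{T+1}+\frac Z\mu\Big\}. \tag{13}$$

Put $z=r+\|x_{T+1}\|$, so that $\|z\|_q\le C_q/U$. By (4) and Taylor's theorem,

$$Z\le\Lambda\|x_{T+1}\|+\Lambda\rho^kz^{k+1}+\frac{2\Lambda\rho^{k-1}z^k}{U-1}+\sum_{|\alpha|\le k}\|e_\alpha\|z^{|\alpha|}+\sum_{|\alpha|<k}\frac{\|e'_\alpha\|z^{|\alpha|}}{U-1}. \tag{14}$$

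Since $s_t\le1/U$ on $W$, we have $J_l\le U^{-2(l-j)}J_j$ for $l\ge j$. By Hölder's inequality and Lemma A.3, a term of degree $j$ in either sum has second moment on $\mathcal G$ at most

$$CU^{-2j}\,\frac{1+J_{k+1}+U^{-2}(U+J_k)}{1+J_j}\le C\Big(\frac{U^{-2j}}{1+J_j}+U^{-2k-2}\Big).$$

Off $\mathcal G$, use the bound $2r$ in (13) with Lemma A.2. Recalling that $1/(T+1)\le C\eta_T$, we obtain

$$\mathrm{MSE}_T\le C\Big(U^{-2k-2}+\sum_{j=0}^k\frac{U^{-2j}}{1+J_j}+s_T^2\Big).$$

For $T\ge2t_0$ we have $J_0\ge U(T+1)/2$, so the term $j=0$ is at most $Cs_T^2$. Substituting $J_j=U^{1-j}S_j(t_0,T)$ gives (7).

Now fix $U$ and suppose $\sum_t\eta_t^k=\infty$. For $j\le k$ we have $J_j\to\infty$, and $J_l/J_j\to0$ for $l>j$ because $s_t\to0$. Hence $\Pr(\mathcal G^c)$, $\|x_{T+1}\|_q$ and the bounds of Lemma A.3 all tend to zero, uniformly over tasks. Only the second and third terms of (14) remain, with $z=r$. Their sum is $\mu\Phi_k$, which proves (8).

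*2) Matrix-free version.* Let $m=-F_{-u}(\theta)$ and $v^\circ=H^{-1}m$, so that $\|v^\circ\|\le r$. In (4), expand $F$ to degree one and $F-F_u$ to degree zero. At $\theta+v^\circ$ the polynomial part is $Hv^\circ-m=0$. Strong convexity then gives

$$\|v^\circ-(\theta_u-\theta)\|\le\|F_{-u}(\theta+v^\circ)\|/\mu\le\Phi_1. \tag{15}$$

It remains to bound $E_i=\|H^{1/2}(v_i-v^\circ)\|_2$. We always have $E_i\le C/U$. A reset cannot increase the error in this norm, because $\|v\|>r'$ implies

$$\|H^{1/2}(v-v^\circ)\|\ge\sqrt\mu\,(r'-r)=\sqrt\Lambda\,r\ge\|H^{1/2}v^\circ\|.$$

Let $\varsigma_i\le1/U$ be the value of $s_t$ in the first round of $W_i$. Since $\eta_t\ge c/(t+1)$, we have $\sum_{t\in W_i}\delta_t\le C\varsigma_i^2/U$. As $y_t$ and $w_t$ are bounded, quantization changes the two vectors in (5) by at most $C\varsigma_i^2\le C\varsigma_i/U$.

Each $\bar g_t-g_t^{-u}$ has norm at most $G/U$, and its conditional mean is within $2\Lambda\|x_t\|/U$ of $m$. Also $|W_{i-1}|\ge\lambda^{i-1}$. For $\lambda\le2$ and $i\ge2$, orthogonality of martingale differences gives

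$$\|m_i-m\|_2\le C(\lambda^{-i/2}+\varsigma_{i-1})/U. \tag{16}$$

Take $W=W_i$. Let $\bar x$ be the mean of $x_t$ over $W$, and let $\psi_t=F(w_t)-Hx_t$. Since $H$ is symmetric, the bracket in (5), before quantization, equals

$$\Sigma H(v_i-v^\circ)+\Sigma(m-m_i)+Yv_i,$$

where

$$\Sigma=\sum_t(x_t-\bar x)(x_t-\bar x)^\top,\qquad Y=\sum_t(x_t-\bar x)(n_t+\psi_t)^\top.$$

By (10) and Lemma A.1, we have $\|\sum x_tn_t^\top\|_2\le C\sqrt{D_1/U}$, $\|\bar x\|_4\le C\sqrt{D_1/|W|}$ and $\|\sum n_t\|_4\le C\sqrt{|W|/U}$. Moreover, $\|x_t-\bar x\|_4\le C\varsigma_i$ and $\|\psi_t\|_4\le Cs_t^2$. As $D_1=(1+\ell_i)/U$ and $\|v_i\|\le r'$,

$$\|Yv_i\|_2/D_1\le C(\lambda^{-i/2}+\varsigma_i)/U. \tag{17}$$

For a unit vector $e$, we have $e^\top\Sigma e=\min_{e_0}\sum_t(e_0+e^\top x_t)^2$. Since $D_0\ge D_1$, Lemma A.2 gives $cI\preceq\Sigma/D_1\preceq CI$ on $\mathcal G$ once $\ell_i$ exceeds a constant. Fix $\beta$ so small that, on this event,

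$$0\preceq I-\beta H^{1/2}\Sigma H^{1/2}/D_1\preceq(1-c')I,$$

where $c'>0$ does not depend on $\lambda$. The event $\mathcal G^c$ contributes at most $CU^{-1}\lambda^{-i/2}$ to $E_{i+1}$. With (16) and (17), all but a bounded number of initial epochs satisfy

$$E_{i+1}\le(1-c')E_i+C(\lambda^{-i/2}+\varsigma_{i-1})/U.$$

Fix $\lambda\in(1,2]$ with $\lambda^{-1/2}>1-c'$. Unrolling gives $E_i\le C(U^{-1}\lambda^{-i/2}+U^{-2})$. It also gives $E_i\to0$ uniformly over tasks, since $\varsigma_i\to0$. Finally, if $T+1\in W_i$, then $1+S_1(t_0,T)\le1+\sum_{l\le i}(\lambda^l+1)\le C\lambda^i$. Together with (12) and (15), this proves (7) and (8). ∎

### D. Proof of Theorem IV.3

*1) Two tasks.* Let $\bar\mu=(\mu+\Lambda)/2$, $\omega=\min(\rho,\mu/G)$, and

$$h(y)=\varepsilon\sin^j(\omega y/j),\qquad 0\le\varepsilon\le\min\Big\{\frac14,\frac{4(\Lambda-\mu)}{G\rho}\Big\}.$$

Expanding in complex exponentials shows that $|h^{(l)}|\le\varepsilon\omega^l$. Let $\xi$ be uniform on $[-1,1]^M$. Put $z_1=-G/4$ and $z_u=G/(4(U-1))$ for $u>1$. The first coordinate of user $u$'s sample gradient is

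$$\bar\mu w^{(1)}-z_u+\frac G8\Big[\xi^{(1)}+h(w^{(1)})\big(1-(\xi^{(1)})^2\big)\Big], \tag{18}$$

and coordinate $i>1$ is $\bar\mu w^{(i)}+G\xi^{(i)}/(8\sqrt M)$.

The bounds on $h$ give A1 and A3. The bracket in (18) is an increasing bijection of $[-1,1]$ as a function of $\xi^{(1)}$. Two gradients thus differ by at most $3G/4$ in the first coordinate and by at most $G/4$ in the norm of the others. Also $\theta=0$, and the covariance there is at least $G^2I/(192M)$. So A2 and A4 hold. We compare amplitude $\varepsilon$ with amplitude $0$.

*2) Separation.* Remove user 1. The first coordinate $\vartheta_\varepsilon$ of $\theta_1$ solves

$$\bar\mu\vartheta+\frac G{12}h(\vartheta)=\frac{G}{4(U-1)}.$$

The left side is $\Lambda$-Lipschitz, and $\vartheta_0=G/(4\bar\mu(U-1))$ satisfies $\omega\vartheta_0\le1/4$. Hence

$$|\vartheta_\varepsilon-\vartheta_0|\ge\frac{G\,h(\vartheta_0)}{12\Lambda}\ge c\,\varepsilon U^{-j}.$$

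*3) Indistinguishability.* Condition on the past, and write $h=h(w_t^{(1)})$. The likelihood ratio of one user's gradient, relative to amplitude $0$, is $1/(1-2h\xi^{(1)})$. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, its Kullback–Leibler divergence is at most $4h^2/3$.

By the chain rule and Lemma A.1 with $\theta=0$, the laws of the complete histories satisfy

$$\mathrm{KL}(\mathbb P_\varepsilon\|\mathbb P_0)\le C\varepsilon^2U\sum_{t\le T}s_t^{2j}=C\varepsilon^2U^{1-j}S_j(0,T).$$

Choose $\varepsilon^2=c/(1+U^{1-j}S_j(0,T))$, with $c$ small enough that $\varepsilon$ is admissible and the divergence is at most $1/2$. Pinsker's inequality gives $\int\min(d\mathbb P_\varepsilon,d\mathbb P_0)\ge1/2$.

The squared distances from any point to the two values of $\theta_1$ sum to at least $(\vartheta_\varepsilon-\vartheta_0)^2/2$. Therefore one of the two tasks has

$$\mathbb E\|\hat w-\theta_1\|^2\ge\frac{(\vartheta_\varepsilon-\vartheta_0)^2}{8}\ge\frac{c}{U^{2j}+U^{j+1}S_j(0,T)}.$$

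Now (9) follows from Lemma A.1 and $\|\hat w-w_{T+1}^\star\|^2\ge\frac12\|\hat w-\theta_1\|^2-\|w_{T+1}^\star-\theta_1\|^2$.

*4) Finite datasets.* Fix $U$, $T$ and a scheme. Project its output to within $r$ of $w_{T+1}$. This does not increase the squared error, and bounds it by $4r^2$. Take the hard task above for the projected scheme, and give each user $n$ independent samples from it.

As $n\to\infty$, the empirical optimum tends to $0$ and the empirical covariances converge, in probability. Since $R>0$ and $1/200<1/192$, the empirical task is admissible with probability tending to one. Also with probability tending to one, no sample index is drawn twice. Conditionally on that event, the run has the same law as in the continuous task. The supremum of the risk over finite datasets is therefore at least the continuous risk. ∎

### E. Proof of Proposition IV.2

(a) We have $w_{T+1}=-\sum_t\eta_tF(w_t)-\sum_t\eta_tn_t$. The $n_t$ are martingale differences with $\mathbb E\|n_t\|^2\le G_0^2/U$. Thus $\|w_{T+1}\|_2\le\sum_t\eta_t\chi_t+G_0\sqrt{S_2(0,T)/U}$. The same holds for $w_{T+1}^\star$ with $U-1$ in place of $U$. By construction $\|\hat w-w_{T+1}\|\le r'$, and E3 enforces the storage bound for any losses.

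(b) We have $w'_{T+1}-w_{T+1}=\sum_t\eta_t(g_t^u-\bar g_t)/(U-1)$. By Lemma A.1, $\mathbb E[g_t^u-\bar g_t]\to F_u(\theta)$ and $\|w_{T+1}-w_{T+1}^\star\|\le r$. Since $S_1(0,T)\to\infty$,

$$\mathbb E[\hat w-w^\star_{T+1}]=\frac{S_1(0,T)}{U-1}\big(F_u(\theta)+o(1)\big).$$

Jensen's inequality completes the proof. ∎

### F. Proofs of Auxiliary Lemmas

*1) Proof of Lemma A.1.* Contraction gives

$$\|x_{t+1}\|\le(1-\mu\eta_t)\|x_t\|+\eta_tG,$$

$$\|w^\star_{t+1}-w_{t+1}\|\le(1-\mu\eta_t)\|w_t^\star-w_t\|+\eta_tG/U.$$

The almost sure bounds follow by induction. Next, $F_{-u}(\theta)=(F_{-u}-F_u)(\theta)/U$ has norm at most $G/U$. Strong convexity then gives $\|\theta_u-\theta\|\le r$.

By (10), $\|x_{t+1}\|_q^2\le(1-\mu\eta_t)^2\|x_t\|_q^2+(q-1)^2G^2\eta_t^2/U$. Induction using A5 yields

$$\|x_t\|_q^2\le\|\theta\|^2(\eta_t/\eta_0)^2+2(q-1)^2G^2s_t^2/\mu.$$

The first term is zero if $\theta=0$, and at most $Cs_t^2$ if $\eta_t\le1/U$. The same recursion applies to (2), with $U-1$ users and initial distance $\|\theta_u\|\le\|\theta\|+r$. This gives the last claim, since $r^2\eta_t^2\le Cs_t^2$. ∎

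*2) Proof of Lemma A.2.* We first bound $\mathbb EV$, using a uniform version of the classical linearization argument for asymptotic normality [17]. We claim that there are $\kappa,c>0$ such that

$$\mathbb E\big[\phi_k(x_t/s_t)\phi_k(x_t/s_t)^\top\big]\succeq cI\qquad\text{whenever }U\eta_t\le\kappa. \tag{19}$$

Suppose not. Then there is a sequence of tasks, values of $U$, rounds $t$, and polynomials $P$ of degree at most $k$ with unit coefficient vectors, along which $U\eta_t\to0$ and $\mathbb EP(x_t/s_t)^2\to0$.

Along this sequence $t\to\infty$, so eventually we can choose $\tau<t$ with $1\le\sum_{l=\tau}^{t-1}\eta_l\le2$. By A5, $\eta_\tau\le e^{2\mu}\eta_t$. Hence eventually $\|x_l\|_4\le Cs_t$ for $\tau\le l\le t$, and $\Psi_l=\prod_{i=l}^{t-1}(I-\eta_iH)$ satisfies $cI\preceq\Psi_l\preceq I$. With $n_l^\circ=\frac1U\sum_u\big(\nabla\mathcal L_u(\theta;\xi_l^u)-F_u(\theta)\big)$, unrolling (1) gives

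$$x_t=\Psi_\tau x_\tau-\sum_{l=\tau}^{t-1}\eta_l\Psi_{l+1}n_l^\circ-\sum_{l=\tau}^{t-1}\eta_l\Psi_{l+1}\big[(F(w_l)-Hx_l)+(n_l-n_l^\circ)\big].$$

Here $\|F(w_l)-Hx_l\|_2\le Cs_t^2$. The $n_l-n_l^\circ$ are martingale differences with $L^2$ norm at most $\Lambda\|x_l\|_2/\sqrt U$. So the last sum has $L^2$ norm at most $Cs_t^2=o(s_t)$.

Divide by $s_t$. The first term is then bounded in $L^2$. The middle sum is independent of it, and consists of independent centered terms, indexed by $(l,u)$, each of norm at most $Cs_t\to0$. By A2 and A4, its covariance lies between $cI$ and $CI$.

By tightness and the Lindeberg central limit theorem, a subsequence of $x_t/s_t$ converges in law to $X+N$, where $N$ is a non-degenerate Gaussian independent of $X$. We may also assume that $P\to P_\infty\ne0$. Fatou's lemma gives $\mathbb EP_\infty(X+N)^2=0$. This is impossible because $X+N$ has a density, so (19) holds.

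Rescaling (19), summing over $W$, and using Lemma A.1 for the upper bound, we get

$$cD\preceq\mathbb EV+I/U\preceq CD. \tag{20}$$

We now bound the fluctuations of $V$. Its constant entry is deterministic. Consider any other entry $V_{\alpha\alpha'}$, with $j=|\alpha|\ge1$ and $j'=|\alpha'|$. Resampling $\xi_\tau^u$ changes $x_t$ by at most $GK_{\tau t}/U$ for $t>\tau$, by A2 and contraction. The resampled trajectory has the same law as the original. By the mean value theorem and Lemma A.1, the change in $V_{\alpha\alpha'}$ has $L^2$ norm at most

$$\frac CU\sum_{t\in W,\,t>\tau}K_{\tau t}\,s_t^{j+j'-1}.$$

Apply Efron–Stein over all pairs $(\tau,u)$. Then use Cauchy–Schwarz with the second bound in (11), followed by the first:

$$\mathrm{Var}\,V_{\alpha\alpha'}\le\frac CU\sum_\tau\sum_{t\in W,\,t>\tau}K_{\tau t}\,s_t^{2(j+j'-1)}\le\frac CU\sum_{t\in W}s_t^{2(j+j'-1)}\le\frac CU\,U^{2-2j}D_{j'}.$$

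Thus $\mathrm{Var}\,V_{\alpha\alpha'}/(D_jD_{j'})\le CU^{2-2j}/(1+J_j)$. Let $\mathcal G$ be the event $\|D^{-1/2}(V-\mathbb EV)D^{-1/2}\|\le c/2$, with $c$ from (20). Markov's inequality for the squared Frobenius norm gives the stated probability. ∎

*3) Proof of Lemma A.3.* Take $(d,\nu)=(k,1)$ for $\hat P$, and $(d,\nu)=(k-1,U)$ for $\hat Q_u$. Restrict $A$, $V$ and $D$ to degrees at most $d$, and consider one output coordinate.

Let $\hat\pi$ and $\pi$ be the coefficients of the estimate and of the Taylor polynomial in the basis $\phi_d(w)$. By A2 and A3, $\|\pi\|\le C$. Since $\|\theta\|\le R$, we have $\phi_d(w)=\Gamma\phi_d(w-\theta)$ with $\|\Gamma\|,\|\Gamma^{-1}\|\le C$. The vector to be bounded is $e=\Gamma^\top(\hat\pi-\pi)$.

The response in round $t$ is $\phi_d(w_t)^\top\pi+\psi_t+\zeta_t$. Here $|\psi_t|\le C\|x_t\|^{d+1}$, and $\zeta_t$ is a martingale difference with conditional $L^4$ norm at most $C\sqrt{\nu/U}$.

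Each register accumulates a rounding error of at most $\frac12\sum_t\delta_t\le(N_kU)^{-2}$. So the error $E$ in $A$ and the error $E'$ in the relevant column of $B$ or $B_u$ both have norm at most $1/(2U)$. In particular $A+I/U$ is invertible, and

$$(A+I/U)(\hat\pi-\pi)=\sum_t\phi_d(w_t)(\psi_t+\zeta_t)+E'-(E+I/U)\pi.$$

Take the inner product with $\hat\pi-\pi$, and put $\mathcal Q=e^\top(V+I/U)e$. The left side is at least $e^\top Ve+\|\hat\pi-\pi\|^2/(2U)\ge c\mathcal Q$. On $\mathcal G$ we have $\mathcal Q\ge c\,e^\top De$, so Cauchy–Schwarz on the right side gives

$$\sqrt{\mathcal Q}\le C\Big[\Big(\sum_t\psi_t^2\Big)^{1/2}+\Big\|D^{-1/2}\sum_t\phi_d(x_t)\zeta_t\Big\|+U^{-1/2}\Big].$$

By Lemma A.1, $\|\sum_t\psi_t^2\|_2\le CJ_{d+1}/U$. By (10), $\|\sum_tx_t^\alpha\zeta_t\|_4^2\le C(\nu/U)D_{|\alpha|}$. Hence $\|\sqrt{\mathcal Q}\,1_{\mathcal G}\|_4^2\le C(\nu+J_{d+1})/U$. Dividing by $D_{|\alpha|}=(1+J_{|\alpha|})/U$ and summing over the $M$ output coordinates proves the lemma. ∎
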